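# On Adaptivity in Learning Noisy Code States

Claude

*Autonomous unpublished manuscript*

## Abstract

Does adaptivity help in learning the state of a noisy quantum memory from single-copy measurements? We show that it can help exponentially. Take a stabilizer state of a low-density parity-check (LDPC) code on $n$ sites, rotate each site by an unknown Clifford unitary, and add local depolarizing noise below threshold. We assume that the sites have sufficiently large constant dimension, for instance that each holds a constant number of qubits.

For the toric code and every positive noise rate, non-adaptive strategies need $\exp(\Theta(\sqrt n))$ copies. In contrast, $O(\log n)$ copies suffice if one of them is measured adaptively. For codes of linear distance, the separation is $\exp(\Theta(n))$ against $O(n)$. If the site dimension may depend on the noise rate, a lower bound exponential in the distance holds for every LDPC stabilizer code. Without noise, $O(n)$ non-adaptive measurements solve all these problems.

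## 1 Introduction

A learner without quantum memory measures copies of a state one at a time. It may fix all its measurements in advance, or choose each one after seeing the earlier outcomes. For tomography of an arbitrary state in trace distance, the second option saves at most a constant factor (Chen et al., 2023).

Fawzi, Flammarion, Garivier and Oufkir (2023) showed that structure changes the picture. They obtained a polynomial separation for states that are diagonal in one of several known bases: an adaptive learner first finds the basis and then measures in it. They asked for natural problems with such a separation, and raised the case of restricted families such as graph states.

We study this question for the states held by quantum memories. An LDPC code has local checks, which are easy to learn, and logical operators of large weight, which must be read through the noise. Once the checks are known, error correction makes the logical operators accessible. We prove that this step cannot be postponed to classical post-processing. Any measurement chosen before the local bases are known loses almost all information about some logical operator, even if it is entangled across all sites and the bases are revealed afterwards.

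| Code | Site dimension $q$ | Non-adaptive, no noise | Non-adaptive, noisy | Two rounds, noisy |
|---|---|---|---|---|
| Toric | large constant | $O(n)$ | $\exp(\Theta(\sqrt n))$ | $\Theta(\log n)$ |
| LDPC, linear distance | large constant | $O(n)$ | $\exp(\Theta(n))$ | $O(n)$ |
| Any $[[n,k,D]]$ LDPC | at least $\mathrm{poly}(1/p)$ | $O(n)$ | $\Omega(e^{pD/4})$ | $O(\log n+\min\{k^2,n\})$ |

Table 1: Copy complexity of the frame problem (Def. 2.4), for a state as in Theorem 4.1. The noise rate $p>0$ is fixed and below threshold. The two-round bounds assume $D\ge\log_2(100n)$.

**Contributions** The main result is the lower bound of Theorem 4.1, which holds against arbitrary non-adaptive single-copy POVMs. For toric codes and codes of linear distance, its exponent is optimal up to a constant factor, and one fixed site dimension works for every positive noise rate. This gives fixed families of qubit stabilizer states whose non-adaptive complexity jumps from $O(n)$ to exponential under arbitrarily weak single-qubit noise (Cor. 4.2). Their adaptive complexity remains $O(n)$.

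The proof combines a bound on arbitrary POVMs, driven by the entanglement across a cut, with a Peierls expansion organized as a decision tree. The required site dimensions are very large constants, which we have not optimized. We do not treat a single qubit surface code under single-qubit rotations.

**Related work** Polynomial advantages of adaptivity are known for tomography and testing in fidelity (Chen et al., 2023; Seyfried et al., 2026), moment estimation (Liu, 2026) and noiseless stabilizer learning (Bittel et al., 2026). Exponential advantages are known for two-copy measurements (Chen, Gong & Zhang, 2024) and for Pauli measurements (Goldar et al., 2026a).

The closest result is that of Goldar et al. (2026b), who separate $O(\log n)$ from $2^{\Omega(n)}$ against all non-adaptive single-copy measurements. They estimate a parameter of specially constructed separable states, in which a marker register names the informative observable. Their lower bound uses an information budget around the maximally mixed state. We show that an exponential separation occurs throughout a standard family of entangled states, and that noise causes it.

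Some restriction on the states is needed, since general stabilizer states are exponentially hard to learn under local noise with any measurement (Arunachalam et al., 2023). Our reduction leads to discrimination with post-measurement information (Ballester et al., 2008). The proof borrows four further ideas:

- the second-moment calculation of decoupling (Dupuis et al., 2014);
- the description of stabilizer entanglement by Fattal et al. (2004);
- the expansion of noise into fault paths (Aliferis et al., 2006);
- the contour method of Peierls (1936).

## 2 Preliminaries

Fix a prime $a$, and let $X,Z$ be the shift and phase operators on $\mathbb C^a$. Pauli operators are tensor products of the $X^iZ^j$. We identify them up to phase, except when discussing eigenvalues.

A stabilizer code on $n$ qudits has a stabilizer group $S$, generated by *checks*, and encodes $k\ge1$ qudits. A *logical operator* is a Pauli operator outside $S$ that commutes with all checks. The distance $D$ is the least weight of a logical operator. The code is *$w$-LDPC* if each check acts on at most $w$ qudits and each qudit lies in at most $w$ checks. Throughout, $D>w\ge2$.

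**Definition 2.1** (Stacks and frames). A *stack* consists of $\ell\ge1$ copies of the code, called layers. *Site* $j$ consists of qudit $j$ of every layer, and has dimension $q=a^\ell$. A *frame* is a product $F=F_1\otimes\dots\otimes F_n$ of Clifford unitaries on the sites.

The case $\ell=1$ is a single qudit code, and the case $a=2$ is a system of qubits. Supports and weights always count sites. Two sites are *adjacent* if they share a check. We write $\partial U$ for the set of sites outside $U$ that are adjacent to $U$. We write $c(U)$ for the number of checks of one layer that are *cut* by $U$, that is, meet both $U$ and its complement.

**Definition 2.2** (Noise). Let $\mathcal E_j$ replace site $j$ by the maximally mixed state. A product channel $\mathcal N=\bigotimes_j\mathcal N_j$ has *erasure rate $p$* if $\mathcal N_j=p\,\mathcal E_j+(1-p)\mathcal N_j'$ for some channels $\mathcal N_j'$. It is *weak* if each $\mathcal N_j$ is a Pauli channel with error probability at most $p_0=(8ew^2)^{-2}$.

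Depolarizing each site with probability $p\le p_0$ gives noise with both properties.

**Definition 2.3** (Strategies). A strategy applies an arbitrary POVM to each copy separately. It is *non-adaptive* if the POVMs are chosen in advance, possibly at random. It has *two rounds* if it consists of two such batches, the second chosen from the outcomes of the first.

**Definition 2.4** (Frame problem). The learner knows a stack, a pure stabilizer state $\psi$ in its code space, and the noise $\mathcal N$. It receives copies of $\mathcal N(F\psi F^\dagger)$ for an unknown frame $F$. For every $F$, it must output $F\psi F^\dagger$ with probability at least $2/3$.

Our main example is the toric code (Kitaev, 2003) on the sites $\mathbb Z_L^2$, with $L\ge6$ even. The checks are the unit squares, or plaquettes, and have two types arranged as a checkerboard. An $X$-plaquette applies $X$ at each corner. A $Z$-plaquette applies $Z^{(-1)^{x+y}}$ at each corner $(x,y)$. Here $w=4$, $k=2$ and $D=L=\sqrt n$. Applying $X$ along a row is a logical operator, and different rows give the same operator up to checks and inversion. We let $\psi_{\rm tor}$ be the normalized projection of $|0\cdots0\rangle$ onto the code space of the stack.

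## 3 Upper bounds

In this section, constants may depend on $q$ and $w$.

### 3.1 Adaptive strategies

The algorithm follows the scheme of Fawzi et al. (2023): it first finds the right measurement, then performs it.

> **Algorithm 1** Learning a noisy code state
>
> **Round 1.** On $O(\log n)$ copies, measure every qudit in a random Pauli basis. Find all Pauli operators of weight at most $w$ that have the noiseless state as an eigenvector, and their eigenvalues. Let $\widehat C$ be the code they define.
>
> **Round 2.** On each new copy, measure the checks of $\widehat C$, apply a correction of minimum weight, and measure in a Haar-random basis.
>
> **Return** the candidate state in $\widehat C$ with the largest estimated fidelity.

**Proposition 3.1.** *Suppose that the code is $w$-LDPC, $D\ge\log_2(100n)$, and the noise is weak. Then Alg. 1 solves the frame problem with $O(\log n+\min\{k^2,n\})$ copies. For $\psi_{\rm tor}$, the second round can be replaced by a site-by-site measurement of one copy.*

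### 3.2 Non-adaptive strategies

**Proposition 3.2.** *Without noise, $O(n)$ non-adaptive measurements solve the frame problem. With weak noise, $e^{O(u)}\log n$ suffice if the stabilizer group of $\psi$ is generated by elements of weight at most $u$.*

One can take $u=L$ for $\psi_{\rm tor}$, and $u=n$ always. Both propositions use standard tools, and are proved in App. A.

## 4 Exponential separation between adaptive and non-adaptive strategies

### 4.1 Lower bound

**Theorem 4.1.** *Consider a stack of a $w$-LDPC code of distance $D>w$. Let $\bar X$ be a logical operator of weight $D$ in one layer, and suppose that $\bar X\psi\bar X^\dagger\ne\psi$. Let the noise have erasure rate $p\in(0,1)$. Assume one of the following:*

1. *$q\ge(4/p)^{8w^3}$;*
2. *$\log_2q\ge64w^9n/D$;*
3. *the code is the toric code, $\bar X$ is $X$ along a row, and $\log_2q\ge2^{14}$.*

*Then every non-adaptive strategy for the frame problem uses*
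$$N\ge\tfrac16\,e^{pD/4}$$
*copies.*

Every code has a suitable $\psi$: take an eigenstate of a logical operator that does not commute with $\bar X$. In case 3, $\psi_{\rm tor}$ is suitable.

**Corollary 4.2** (Qubits). *There is a constant $p_*>0$, and there are two infinite families of frame problems on $\Theta(n)$ qubits with sites of constant size, with the following property. Depolarize each qubit independently with any fixed probability $p\in(0,p_*]$.*

- *For the first family, a stack of toric codes, the non-adaptive complexity is $\exp(\Theta(\sqrt n))$, while two rounds need $O(\log n)$ copies.*
- *For the second family, the non-adaptive complexity is $\exp(\Theta(n))$, while two rounds need $O(n)$ copies.*

*The constants in the exponents depend on $p$. At $p=0$, both non-adaptive complexities are $O(n)$.*

*Proof.* For the first family, take $a=2$, $\ell=2^{14}$ and $\psi_{\rm tor}$. For the second, Panteleev & Kalachev (2022) give constants $w,\delta>0$ and infinitely many qubit $w$-LDPC codes with $k\ge1$ and $D\ge\delta n$. Take $\ell=\lceil64w^9/\delta\rceil$. In both cases the noise has erasure rate $p^\ell$, and it is weak when $\ell p\le p_0$. Apply Theorem 4.1 and Props. 3.1 and 3.2. ∎

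*Sketch of the proof of Theorem 4.1.* Put $\Delta=\psi-\bar X\psi\bar X^\dagger$. For an operator $Y$, define
$$\|Y\|_*=\sup_{\{M_y\}}\ \mathbb E_F\sum_y\big|\operatorname{tr}(M_yFYF^\dagger)\big|,$$
where $F$ is a uniformly random frame and the supremum is over POVMs. It suffices to show that $\|\mathcal E_J(\Delta)\|_*$ is exponentially small on average over the set $J$ of erased sites.

A direct second-moment bound sums over all products of checks. This can cost a factor exponential in $n$, which overwhelms the gain from the noise. We therefore take second moments only on selected sites.

Let $\mathcal T_j=\mathrm{id}-\mathcal E_j$, and write $\mathcal T_A$ and $\mathcal E_B$ for products over sets of sites. For disjoint $A$ and $B$, say that $(A,B)$ *certifies* a check $g$ if $g$ is cut by $A$, and every check meeting $A\cap\operatorname{supp}g$ lies inside $A\cup B$. A check is *irreducible* if none of its restrictions to a nonempty proper subset of its support belongs to $S$.

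**Lemma 4.3.** *Suppose that all checks are irreducible, and that $(A,B)$ certifies $t$ checks of one layer. Every state $\rho$ in the code space satisfies*
$$\|\mathcal T_A\mathcal E_B(\rho)\|_*\le\theta^{|A|}\zeta^{\,t},\qquad\text{where }\theta=\frac q{\sqrt{q^2-1}},\quad\zeta=q^{-1/(4w^2)}.$$

Sites outside $A\cup B$ cost nothing in this bound. We can thus expand $\mathrm{id}=\mathcal T_j+\mathcal E_j$ one site at a time, choosing each site according to the earlier branches. In each of the three cases, we find an order of expansion for which the nonzero terms have exponentially small total weight. The full proof is in App. B.

### 4.2 Further consequences

**Tomography of the noisy state.** Under the assumptions of Prop. 3.1, one decoder brings the two noisy states compared in App. B.1 within trace distance $0.01$ of orthogonal states. They are therefore at trace distance at least $0.98$. So the bound of Theorem 4.1 also holds for learning $\mathcal N(F\psi F^\dagger)$ to trace distance $0.4$.

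**Optimality of $\log n$.** Consider any strategy using $N$ copies, with $F$ uniform. Except with probability $e^{-np^N}$, some site is erased in every copy. A uniformly random Pauli operator on that site is then invisible, and it produces at least two equally likely states. The success probability is thus at most $\frac12+\frac12e^{-np^N}$. For fixed $p$, this forces $N=\Omega(\log n)$.

## 5 Conclusion

On sites of large constant dimension, local noise makes adaptivity exponentially useful for learning LDPC code states. For the toric code, adapting the measurement of one copy is enough. Two questions remain. Does the lower bound hold for one qubit surface code with single-qubit frames? For general LDPC codes, can the site dimension be made independent of both $p$ and $n/D$?

## A Analysis of Alg. 1

We use the following result of Huang, Kueng & Preskill (2020). Given $M$ pure states, $O(\log(2M))$ copies of an unknown state, measured in independent Haar-random bases, suffice to estimate all $M$ fidelities within $0.1$ with probability $0.99$. They state it for random Clifford bases, and their proof uses only the first three Haar moments. Distinct stabilizer states have fidelity at most $1/2$.

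*Proof of Prop. 3.2.* There are $e^{O(n)}$ frames up to phase, which gives the noiseless bound.

Now let $P$ be a Pauli operator of weight at most $u$. Its noiseless expectation is zero or a root of unity of bounded order. Weak noise multiplies this expectation by a known number of modulus at least $2^{-u}$. Measuring every qudit in one of its $a+1$ Pauli bases, chosen uniformly, measures $P$ with probability at least $(a+1)^{-\ell u}$.

There are at most $(nq^2)^u$ such operators. By Hoeffding's inequality and a union bound, $e^{O(u)}\log n$ copies determine all their noiseless expectations with probability $0.99$. These expectations determine the state. ∎

*Proof of Prop. 3.1.* Round 1 is the preceding procedure with $u=w$. A Pauli operator having $\psi$ as an eigenvector commutes with all checks. If its weight is at most $w<D$, it is a stabilizer of the stack. Frames preserve supports, so $\widehat C$ is the rotated code space with probability $0.99$.

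For decoding, we use the cluster argument of Kovalev & Pryadko (2013). Split the union of the supports of the error and the correction into connected components. On each component the two have the same syndrome. By minimality, at least half the sites of the component are faulty. Failure requires a component of size at least $D$.

There are at most $n(ew^2)^s$ connected sets of size $s$. The failure probability is therefore at most
$$n\sum_{s\ge D}\big(2ew^2\sqrt{p_0}\big)^s\le n2^{-D}\le0.01 .$$
Each corrected copy has fidelity at least $0.99$ with the target, and at most $0.51$ with any other stabilizer state. The number of candidates in $\widehat C$ is at most $e^{O(\min\{k^2,n\})}$. Fidelity estimation gives the first claim.

For $\psi_{\rm tor}$, the stabilizers supported on a $Z$-plaquette are generated by its checks in the $\ell$ layers. The restrictions of their rotated versions to site $j$ determine the basis $\{F_j|z\rangle\}$. Measure one copy in these bases. The outcome is $F|z+f\rangle$, where $z$ is in the span of the $X$-checks and $f$ is supported on faulty sites.

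Change as few sites as possible so that all rotated $Z$-checks hold. By the same cluster argument, with probability $0.99$ the result is $F|z'\rangle$ with $z'$ in that span. Its normalized projection onto $\widehat C$ is the target. ∎

## B Lower bound for the frame problem

We may assume that all checks are irreducible. Indeed, a reducible check can be replaced by two stabilizers with disjoint smaller supports. This preserves both $S$ and the $w$-LDPC property. Adjacency refers to the resulting checks.

Toric plaquettes are already irreducible. A proper restriction contains exactly one endpoint of some side, and does not commute with the plaquette across that side.

Let $W=\operatorname{supp}\bar X$. The restriction of $\bar X$ to each connected component of $W$ commutes with all checks, and at least one restriction is logical. Since $|W|=D$, the set $W$ is connected.

### B.1 Reduction to one copy

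Let $J$ contain each site independently with probability $p$. We will prove
$$\mathbb E_J\|\mathcal E_J(\Delta)\|_*\le4e^{-pD/4}.\tag{1}$$

To deduce the theorem, note that $F$ and $F\bar X$ are frames giving different states. For every $F$, the corresponding transcripts of a correct strategy have total variation distance at least $1/3$.

Condition on the randomness of a non-adaptive strategy. Its outcomes are then independent, so this distance is at most the sum of the $N$ single-copy distances. Given $J$, the channels $\mathcal N_j'$ can be absorbed into the POVM, and $\mathcal E_J$ commutes with conjugation by $F$. By (1), each single-copy distance averages to at most $2e^{-pD/4}$ over $F$. Hence $1/3\le2Ne^{-pD/4}$.

### B.2 Proof of Lemma 4.3

Let $R$ be the complement of $A\cup B$, and let $\sigma=\operatorname{tr}_B\rho$.

**Symmetries of $\sigma$.** If a check $g$ lies inside $A\cup B$, then $g\rho g^\dagger=\rho$ implies that $\sigma$ commutes with the restriction $g_A$. Form the commutation matrix of these restrictions in one layer. It is an alternating matrix over $\mathbb F_a$, so its rank is an even number $2s$.

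Let $g$ be certified. By irreducibility, $g_A\notin S$. Since $g_A$ has weight less than $D$, it fails to commute with some check $g'$. This check meets $A\cap\operatorname{supp}g$, so it lies inside $A\cup B$. Thus the row of $g$ is nonzero.

Each column has at most $w^2$ nonzero entries, and the columns in a basis of the column space must cover all nonzero rows. Therefore $2s\ge t/w^2$.

A symplectic basis gives $s$ independent conjugate pairs of Pauli operators in each layer. So $\sigma$ commutes with a full matrix algebra of size $q^s$ acting on $A$. The same holds for $\omega=\tau^{1/2}\sigma\tau^{1/2}$, for any positive operator $\tau$ on $R$. Every eigenvalue of $\omega$ then has multiplicity at least $q^s$, and
$$\|\omega\|_2\le q^{-s/2}\operatorname{tr}\omega\le\zeta^{\,t}\operatorname{tr}\omega.\tag{2}$$

**Second moment.** We have $\mathcal T_A\mathcal E_B(\rho)=\mathcal T_A(\sigma)\otimes I_B/q^{|B|}$. Condition on the frame outside $A$, and absorb it and the maximally mixed factor into the POVM. Refining the POVM can only increase the quantity to be bounded. We may therefore take it to be $\{|\varphi_y\rangle\langle\varphi_y|\}$ on $AR$, with unnormalized vectors.

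Expand in Pauli operators on $A$:
$$\sigma=q^{-|A|}\sum_PP\otimes\Gamma_P.$$
The map $\mathcal T_A$ keeps exactly the terms where $P$ has full support $A$. A uniform frame is invariant under multiplication by Pauli operators, which cancels the cross terms in the second moment. It also sends each $P$ of full support to a uniformly random $Q$ of full support, up to phase. Hence
$$\mathbb E_{F_A}\big|\langle\varphi|F_A\mathcal T_A(\sigma)F_A^\dagger|\varphi\rangle\big|^2\le\frac{q^{-2|A|}}{(q^2-1)^{|A|}}\sum_{P,Q}\big|\langle\varphi|Q\otimes\Gamma_P|\varphi\rangle\big|^2,\tag{3}$$
where we have extended the sums to all Pauli operators on $A$.

Take $\tau=\operatorname{tr}_A|\varphi\rangle\langle\varphi|$, and let $\omega$ be as above. Parseval's identity and the Schmidt decomposition of $\varphi$ give
$$\sum_Q|\langle\varphi|Q\otimes\Gamma_P|\varphi\rangle|^2=q^{|A|}\|\tau^{1/2}\Gamma_P\tau^{1/2}\|_2^2 .$$
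A second use of Parseval's identity gives
$$\sum_P\|\tau^{1/2}\Gamma_P\tau^{1/2}\|_2^2=q^{|A|}\|\omega\|_2^2 .$$
So the right side of (3) equals $(q^2-1)^{-|A|}\|\omega\|_2^2$.

Finally, $\sum_y\tau_y=q^{|A|}I_R$, so $\sum_y\operatorname{tr}\omega_y=q^{|A|}$. Take square roots in (3), apply (2), and sum over $y$. The result is $\theta^{|A|}\zeta^t$. ∎

### B.3 Expansion along a decision tree

A *configuration* declares each site open or closed. If $U$ is its closed set, its term is $\mathcal T_{U^c}\mathcal E_U(\Delta)$. Call the configuration *live* if its term is nonzero.

**Lemma B.1.** *Consider a live configuration with closed set $U$.*

*(a) Some connected component $K$ of open sites supports a logical operator that does not commute with $\bar X$. In particular, $K$ meets $W$ and $|K|\ge D$.*

*(b) $|W\cap U|\le w^3c(U)$.*

*Proof.* Every Pauli operator in the expansion of $\Delta$ commutes with all checks and does not commute with $\bar X$. In a live configuration, one such operator $P$ has support exactly $U^c$.

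The restriction of $P$ to each component of $U^c$ commutes with all checks, and one of these restrictions does not commute with $\bar X$. This proves (a). If (b) failed, Lemma C.1 would give a representative of $\bar X$ supported in $U$. It would commute with $P$, a contradiction. ∎

The operator $\mathcal E_J(\Delta)$ is the sum of the terms of all configurations in which $J$ is closed. Consider a decision tree that queries the status of sites outside $J$. At a leaf, let $A$ and $B\supseteq J$ be the sites known to be open and closed. The terms of the configurations reaching that leaf sum to $\mathcal T_A\mathcal E_B(\Delta)$.

Call a leaf live if some live configuration reaches it. Let $t(A,B)$ be the number of checks it certifies. Lemma 4.3, applied to $\psi$ and $\bar X\psi\bar X^\dagger$, gives
$$\|\mathcal E_J(\Delta)\|_*\le2\sum_{\text{live leaves}}\theta^{|A|}\zeta^{\,t(A,B)}.\tag{4}$$

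### B.4 Arbitrary LDPC codes: case 1

Query $W$, and keep querying all neighbours of the open sites found. A leaf is determined by the union $A$ of the open components meeting $W$. For a live leaf, $|A|\ge D$.

Every check meeting $A$ lies in $A\cup\partial A$, so all $c(A)$ cut checks are certified. A check meets at most one component $A_i$ of $A$. Therefore
$$c(A)=\sum_ic(A_i)\ge\frac1w\sum_i|\partial A_i|.$$
A given set $A$ can occur only if it avoids $J$, which has probability $(1-p)^{|A|}$.

Put $b=1-p/4$. The assumption on $q$ gives
$$\zeta^{1/w}\le(1-b)\frac p4,\qquad(1-p)\theta\le1-\frac{3p}4\le b\,e^{-p/2}.$$
Averaging (4) over $J$ yields
$$\mathbb E_J\|\mathcal E_J(\Delta)\|_*\le2e^{-pD/2}\sum_A\prod_ib^{|A_i|}\big((1-b)p/4\big)^{|\partial A_i|},$$
where $A$ ranges over the sets all of whose components meet $W$.

For any site $v$,
$$\sum_{K\ni v\text{ connected}}b^{|K|}(1-b)^{|\partial K|}\le1,$$
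because each summand is the probability that $K$ is the cluster of $v$ in site percolation with parameter $b$.

Assign each component $A_i$ to its first site in $W$. The sets whose components all have nonempty boundary then contribute at most $(1+p/4)^D$. Since $W$ is connected, the only other set is the entire component of the adjacency graph containing $W$. It contributes at most $1$. The total is at most
$$2e^{-pD/2}\big(1+e^{pD/4}\big)\le4e^{-pD/4},$$
which proves (1).

### B.5 Codes of linear distance: case 2

When $p$ is small compared with $\zeta$, the preceding exploration is too expensive. We instead explore outward from the erased sites, and use the following bound.

**Lemma B.2.** *Fix $J$, $h\ge0$ and $\kappa\ge1$. Suppose that at every live leaf of some decision tree, both $h$ and the number of queries are at most $\kappa\,t(A,B)$. If $\log_2q\ge16w^2\kappa$, then $\|\mathcal E_J(\Delta)\|_*\le3\cdot4^{-h}$.*

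*Proof.* We have $\theta\le2$ and $\zeta\le16^{-\kappa}$. A binary tree has at most $2^{\kappa t}$ leaves of depth at most $\kappa t$. So (4) is at most $2\sum_{t\ge h/\kappa}4^{-\kappa t}\le3\cdot4^{-h}$. ∎

In both remaining cases, $h$ will be binomial with parameter $p$ and at least $D/2$ trials. Then $\mathbb E\,4^{-h}\le(1-3p/4)^{D/2}\le e^{-pD/4}$, and (1) follows.

**Removing a poorly expanding set.** This step is in the spirit of Virág (2000). Put $\varepsilon=D/(4w^3n)$. Call $U$ *small* if $|U\cap W|\le D/2$. Let $U_*$ maximize $\varepsilon|U|-c(U)$ among small sets.

Comparison with the empty set gives $w^3c(U_*)\le w^3\varepsilon n=D/4$. It follows that $|U_*\cap W|\le D/4$. Otherwise, Lemma C.1 would give a logical operator of weight at most $3D/4$.

**The tree.** The *seeds* are the $h$ sites of $J\cap(W\setminus U_*)$. Let $U$ be the set of sites reachable from seeds by closed paths avoiding $U_*$. Discover $U$ by querying, for each site found in it, all sites within distance two. This takes at most $w^4|U|$ queries, and $h\le|U|$.

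If $U\cup U_*$ is small, stop. By maximality,
$$c(U\cup U_*)\ge c(U_*)+\varepsilon|U|.$$
A check that is cut by $U\cup U_*$ and meets $U_*$ is also cut by $U_*$. Hence at least $\varepsilon|U|$ checks are cut by $U\cup U_*$ and avoid $U_*$.

Each of these checks contains a site of $U$ and a site outside $U\cup U_*$. The latter is open, by the definition of $U$. All overlapping checks have been fully queried, so the check is certified. Thus $t(A,B)\ge\varepsilon|U|$.

If $U\cup U_*$ is not small, query all remaining sites. More than $D/4$ sites of $W$ are closed. At a live leaf, Lemma B.1(b) gives $t(A,B)\ge D/(4w^3)=\varepsilon n$.

In both situations, Lemma B.2 applies with $\kappa=w^4/\varepsilon=4w^7n/D$. Its condition on $q$ is exactly that of case 2.

### B.6 The toric code: case 3

Here $W$ is a row. The seeds are the $h$ sites of $J\cap W$.

**The tree.** To *inspect* a plaquette is to query its corners. A plaquette is *mixed* if it has both an open and a closed corner. To *visit* a site, inspect its four plaquettes, and then recursively inspect the eight neighbours of every mixed plaquette found. A column is *covered* once it meets an inspected mixed plaquette.

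From each seed, walk to the right along $W$, visiting each site, starting with the seed. End the walk when the columns of all its sites are covered, or when it has visited the whole row.

At a leaf, let $m$ be the number of inspected mixed plaquettes, and let $r$ be the number of distinct visited sites. All $m$ plaquettes are certified. Moreover $h\le r$, and at most $9r+16m$ sites were queried.

**Claim.** *At every live leaf, $r\le4m$.*

*Proof.* This is clear if $m\ge L/4$, so assume $m<L/4$. Fix a live configuration reaching the leaf, and let $K$ be given by Lemma B.1(a). Every row supports a representative of $\bar X$ or of its inverse, so $K$ meets every row.

Let $v$ be a seed, and let $u$ be the first site of $K$ to its right, cyclically. If the walk from $v$ ends before visiting $u$, its columns are covered. Suppose that it visits $u$.

Consider the edges of the dual square lattice that separate $K$ from its complement. Let $\gamma$ be their connected component containing the edge between $u-1$ and $u$. Each vertex of $\gamma$ is a plaquette with a corner in $K$ and a corner outside $K$. The latter corner is closed, since $K$ is an open component. So all vertices of $\gamma$ are mixed, and all have been inspected once $u$ is visited.

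Thus $\gamma$ has fewer than $L/4$ vertices, and lies in a planar rectangle of the torus. All its degrees are even. It is therefore the edge boundary of a set $V$ of sites inside that rectangle.

Take two sites of $K$ in a common plaquette, and join them along its sides. This path crosses the boundary of $K$ an even number of times. The crossed dual edges all contain that plaquette, so either all or none of them belong to $\gamma$. The two sites therefore lie on the same side of $\gamma$. Since $K$ is connected and meets every row, $K\cap V=\emptyset$.

It follows that $u-1\in V$. The segment from $v$ to $u-1$ avoids $K$, so it does not cross $\gamma$ and lies in $V$. Every column meeting $V$ crosses $\gamma$, and is therefore covered. The column of $u$ is covered as well. So the walk ends at $u$ with all its columns covered.

All visited sites thus lie in covered columns, and each plaquette covers two columns. Hence $r\le2m$. ∎

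Lemma B.2 applies with $\kappa=52$ and $w=4$. Its condition holds because $16\cdot16\cdot52\le2^{14}$. This completes the proof of Theorem 4.1. ∎

## C Technical lemma

The following is a quantitative form of the cleaning argument of Bravyi & Terhal (2009).

**Lemma C.1.** *If $|W\cap U|>w^3c(U)$, then $\bar X$ is equivalent modulo $S$ to an operator supported in $U$, of weight at most $|W\cap U|+w^3c(U)$.*

*Proof.* Work in the layer of $\bar X$. Let $Y$ be the union of the supports of the checks cut by $U$. Then $|Y|\le wc(U)<D$.

Every Pauli operator on $Y$ that commutes with all checks belongs to $S$, and hence commutes with $\bar X$. By symplectic duality, the restriction of $\bar X$ to $Y$ is the restriction of an element of $S$. We can therefore multiply $\bar X$ by powers of checks meeting $Y$ to obtain an operator $X'$ that is trivial on $Y$. These checks cover at most $w^2|Y|\le w^3c(U)$ sites.

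Every check lies in $U$, in $U^c$ or in $Y$. So the restriction of $X'$ to $U^c$ commutes with all checks. Its weight is at most $|W\setminus U|+w^3c(U)<D$, so it belongs to $S$. The restriction of $X'$ to $U$ is the required operator. ∎
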